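# A Capacity Independent Barrier for Robust Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Christmann and Shi proved that the last iterate of constant step size online learning with a robust loss $W(u^2/\sigma^2)$ has mean square error $O(T^{-2r/(2r+1)}\log T)$ when the regression function has regularity $r$. We show that only the logarithm can be removed. Neither a capacity condition nor a better loss improves the exponent, even if the window $W$, the scale $\sigma$ and the step size are all redesigned for each $T$. The lower bound requires no convexity or smoothness of the loss. For concave windows, which include the classical robust losses, and $r>1/2$, we find the best attainable risk with its exact constant. This constant depends on the kernel only through the trace of its integral operator. Finally, we show that the barrier depends on starting at zero: from a suitable initial function, a loss with many wells attains the capacity dependent minimax rate for a Sobolev kernel.

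**Keywords and Phrases:** Online learning, Robust regression, Lower bounds, Last iterate, Reproducing kernel Hilbert space

**Mathematics Subject Classification:** 68T05, 68Q32, 62L20, 62G35

## 1 Introduction

A constant step size online algorithm treats every observation by the same rule and returns its last iterate. Its designer chooses only the loss and the step size. This paper asks how much accuracy that choice can buy.

Let $z_t=(x_t,y_t)$, $t\in\mathbb N$, be independent samples from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H_K$, scaled so that $K(x,x)\le1$. Guo, Christmann and Shi [1] run stochastic gradient descent with step size $\eta$ on the loss $W(u^2/\sigma^2)$. They assume $W'_+(0)>0$ and, for $s>0$,
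$$0<W'(s)\le C_W,\qquad \eta C_W\le 1,\qquad |W'(s)-W'_+(0)|\le c_ps^p,\tag{1}$$
where $p>0$. The three design parameters enter only through the *update function*
$$\psi(u)=\eta\,W'(u^2/\sigma^2)\,u .$$

**Definition 1.** For an odd Borel function $\psi:\mathbb R\to\mathbb R$, the online algorithm is given by $f_1=0$ and
$$f_{t+1}=f_t-\psi(u_t)K_{x_t},\qquad u_t=f_t(x_t)-y_t.\tag{2}$$

We consider three classes $\Psi_{\rm cc}\subset\Psi\subset\Psi_{\rm loc}$ of such functions.

- $\Psi$ is defined by $0\le\psi(u)/u\le1$ for all $u\ne0$. It contains every choice allowed by (1), for every $\sigma>0$.
- $\Psi_{\rm cc}$ requires in addition that $\psi(u)/u$ be nonincreasing on $(0,\infty)$, that is, that $W$ be concave. It covers the least squares, Huber, Fair, Cauchy, Welsch, Geman–McClure and Tukey losses at every scale.
- $\Psi_{\rm loc}$ requires $0\le\psi(u)/u\le1$ only for $0<|u|\le M$, where $M$ bounds the outputs.

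The two theorems of [1] are of different kinds. The rate in $\mathcal H_K$ improves when ${\rm Tr}(L_K^\beta)<\infty$ for some $\beta<1$, where $L_K$ is the integral operator. The rate in mean square does not involve $\beta$, and it is slower than the minimax rate $T^{-2r/(2r+\beta)}$.

One may hope to close this gap with a better window. A nonlinear $\psi$ gives an effective step size that depends on the current error, so it might imitate a decreasing schedule. We prove that this is impossible for algorithm (2), although it becomes possible when the initial function is changed.

Section 2 states the results and Section 3 compares them with earlier work. Section 4 contains the basic estimates, and Section 5 proves the theorems.

## 2 Main Results

Fix $K$ and $\rho_{\mathcal X}$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$ and $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}(x)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L_K$, with $L^2_{\rho_{\mathcal X}}$-orthonormal eigenfunctions $\phi_k\in\mathcal H_K$. Then
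$$\|\phi_k\|_\infty\le\|\phi_k\|_K=\lambda_k^{-1/2},\qquad \langle K_x,\phi_k\rangle_\rho=\lambda_k\phi_k(x),\qquad \int\|K_x\|_\rho^2\,d\rho_{\mathcal X}={\rm Tr}(L_K^2).$$

**Assumption 1.** For fixed $r,B,M>0$, we have $|y|\le M$ almost surely and $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_\rho\le B$.

Let $\mathcal P$ be the set of distributions with marginal $\rho_{\mathcal X}$ that satisfy Assumption 1.

**Assumption 2.** $L_K$ has infinite rank, $\inf_k\lambda_{k+1}/\lambda_k>0$, and $\sup_k\lambda_k^r\|\phi_k\|_\infty<\infty$.

The last condition is automatic for $r\ge1/2$. Exponentially decaying eigenvalues are allowed, so ${\rm Tr}(L_K^\beta)$ may be finite for every $\beta>0$.

Put $\mathcal E_t(\psi,\rho)=\mathbb E\|f_{t+1}-f_\rho\|_\rho^2$ and $I_T=\{t\in\mathbb N:T/2<t\le T\}$. Define
$$\mathcal R_T(\psi)=\sup_{\rho\in\mathcal P}\mathcal E_T(\psi,\rho),\qquad \overline{\mathcal R}_T(\psi)=\sup_{\rho\in\mathcal P}\frac1{|I_T|}\sum_{t\in I_T}\mathcal E_t(\psi,\rho).$$
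Both are risks of the last iterate. In the second, the number of samples is uniform on $I_T$.

**Theorem 1.** *Under Assumptions 1 and 2 there are $c>0$ and $T_0$, depending only on $K,\rho_{\mathcal X},r,B,M$, such that the following hold for $T\ge T_0$.*

*(a) $\overline{\mathcal R}_T(\psi)\ge c\,T^{-\frac{2r}{2r+1}}$ for every $\psi\in\Psi$. If $r\ge1/2$, this holds for every $\psi\in\Psi_{\rm loc}$.*

*(b) $\mathcal R_T(\psi)\ge c\,T^{-\frac{2r}{2r+1}}$ for every $\psi\in\Psi_{\rm cc}$.*

The proof uses only noise with a symmetric unimodal density, so the obstruction is not the bias of a robust loss under skewed noise. Both bounds are sharp. Proposition 4.4 shows that the parameters of [1, Theorem 1] attain them without a logarithm.

Upper bounds under a capacity condition are uniform over marginals. Against such bounds, the lower bound holds at exactly $T$ samples for the whole class $\Psi$. We use a point $x_0$ with $K(x_0,x_0)=0$, which can be adjoined to any input space.

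**Corollary 1.** *In the setting of Theorem 1, suppose that $K(x_0,x_0)=0$. For every $T\ge T_0$ and $\psi\in\Psi$, there are $\rho\in\mathcal P$ and $\vartheta\in[1/2,1]$ such that $\rho^\vartheta=\vartheta\rho+(1-\vartheta)\delta_{(x_0,0)}$ satisfies*
$$\mathcal E_T(\psi,\rho^\vartheta)\ge \tfrac{c}{16}\,T^{-\frac{2r}{2r+1}}.$$
*The distribution $\rho^\vartheta$ satisfies Assumption 1 for its own integral operator, with $2^rB$ in place of $B$. That operator has eigenvalues $\vartheta\lambda_k$.*

For concave windows we determine the constant.

**Theorem 2.** *Let $r>1/2$, and let $L_K$ have infinite rank with $\lambda_{k+1}/\lambda_k\to1$. Then*
$$\inf_{\psi\in\Psi_{\rm cc}}\mathcal R_T(\psi)=(1+o(1))\,(2r+1)\,B^{\frac2{2r+1}}\left(\frac{M^2\,{\rm Tr}(L_K)}{4\mathrm e\,T}\right)^{\frac{2r}{2r+1}}.\tag{3}$$
*Moreover, if $\psi_T\in\Psi_{\rm cc}$ and $\mathcal R_T(\psi_T)=O(T^{-\frac{2r}{2r+1}})$, then*
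$$\liminf_{T\to\infty}\,T^{\frac{2r-1}{2r+1}}\sup_{\rho\in\mathcal P}\mathbb E\|f_{T+1}-f_\rho\|_K^2>0.\tag{4}$$

Thus kernels with equal trace have asymptotically equal optimal risk, whatever the polynomial order of their eigenvalue decay. By (4), no concave window attains both the best mean square rate and the $\mathcal H_K$ rate $T^{-(2r-1)/(2r+\beta)}$ of [1, Theorem 2] in the same run.

Our last result shows that Theorem 1 does not follow merely from using the same update at every step.

**Theorem 3.** *Let $\rho_{\mathcal X}$ be uniform on $[0,1]$, let $K(x,x')=(1+\min\{x,x'\})/2$, and let $r>1/2$. For every large $T$ there are $\psi\in\Psi_{\rm loc}$ and $f_1\in\mathcal H_K$, depending only on $r$ and $T$, such that recursion (2) started at $f_1$ satisfies*
$$\sup_{\rho\in\mathcal P}\max_{t\in I_T}\mathbb E\|f_{t+1}-f_\rho\|_\rho^2\le C\,T^{-\frac{4r}{4r+1}},$$
*where $C$ is independent of $T$.*

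Here $\lambda_k\asymp k^{-2}$, so this is the capacity dependent minimax rate with $\beta=1/2$. By Theorem 1(a), no member of $\Psi_{\rm loc}$ attains it from $f_1=0$.

## 3 Discussion on Related Work

For least squares, Ying and Pontil [2] obtained the rate $T^{-2r/(2r+1)}\log T$, and Guo and Shi [3] removed the logarithm for decaying steps in a range of $r$. The minimax lower bound of Caponnetto and De Vito [4] has order $T^{-2r/(2r+\beta)}$, so it does not explain this exponent when $\beta<1$.

For linear $\psi$, the obstruction is a bias–variance computation, and we claim no novelty in that case. The variance term proportional to $\eta\,{\rm Tr}(L_K)$ is the classical misadjustment of the LMS filter [5]. Ge et al. [6] and Wu et al. [7] prove last iterate lower bounds for least squares under various schedules. These arguments use the linear recursion for second moments, which a general $\psi$ does not have.

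The choice of nonlinearity in stochastic approximation goes back at least to Polyak and Tsypkin [8]. Al-Naffouri and Sayed [9] optimize it for the steady state error of adaptive filters. These works treat a fixed finite dimension and a given noise law. We borrow their principle that Fisher information limits the restoring force obtainable from updates of a given variance. Our setting requires uniformity over $T$-dependent losses, which may have dead zones, fine oscillations or rare large jumps. Such losses cannot be linearized in advance, so we first deduce a bound on $\psi$ from the assumed risk.

Capacity dependent mean square rates are known for other schemes, including averaging [10] and geometric step decay [7]. For robust losses they are known for batch gradient descent [11] and its distributed version [12]. Theorem 3 encodes the step decay schedule of [6, 7] in a single loss. We know of no earlier lower bound for (2) that exceeds the minimax rate and holds uniformly over losses.

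Two refinements remain open. We do not know whether Theorem 1(b), with both the marginal and the sample size fixed, extends to all of $\Psi$. Nor do we know whether the constant in (3) does.

## 4 Preliminaries: Size of the Update and Basic Estimates

Write $e_t=f_t-f_\rho$, and let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. Constants $c,C>0$ may change from line to line. They do not depend on $T$ and, except for the fixed window in Proposition 4.4, they do not depend on $\psi$.

Suppose that $y=f_\rho(x)-\varepsilon$, where $\varepsilon$ is independent of $x$ and has density $q$. Given the past and $x_t$, the residual $u_t$ has density $q(u-e_t(x_t))$. Set
$$h(s)=\int\psi(u)q(u-s)\,du,\qquad v(s)=\int\psi(u)^2q(u-s)\,du.$$
If $q$ is even, then $h$ is odd. We often use the Lipschitz densities $q_d(u)=d^{-1}\cos^2(\pi u/(2d))\,\mathbb I_{\{|u|\le d\}}$. Finally, put
$$b=\frac M{40},\qquad a=\int_{-b}^b|\psi|,\qquad V=\int_{-b}^b\psi^2 .$$

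The first estimate says that an accurate algorithm must take small steps on small residuals.

**Proposition 4.1.** *There are $C,R_0>0$ such that, if $\psi\in\Psi_{\rm loc}$, $1/T\le R\le R_0$ and $\overline{\mathcal R}_T(\psi)\le R$, then $V\le CR^2$.*

*Proof.* **Step 1: an $L^1$ bound.** Take $f_\rho=0$ and $q=q_M$. Let $P_t$ be the conditional law of $(x_t,u_t)$ given the past, and let $P_0=\rho_{\mathcal X}\otimes q$. Let $p_t,p_0$ be their densities with respect to $\rho_{\mathcal X}\otimes du$. Since $\|(\sqrt q)'\|_{L^2(\mathbb R)}=\pi/(2M)$,
$$H_t:=\|\sqrt{p_t}-\sqrt{p_0}\|_2\le\frac{\pi}{2M}\|f_t\|_\rho .$$

Fix $0\le\xi\le R^{-1/2}$ and set $F(x,u)=1-\exp(-\mathrm i\xi\lambda_1\phi_1(x)\psi(u))$. By oddness, $A=\int F\,dP_0$ is real and nonnegative. Also $|F|\le2$ and $\int|F|^2dP_0=2A$. Writing $p_t-p_0=2\sqrt{p_0}(\sqrt{p_t}-\sqrt{p_0})+(\sqrt{p_t}-\sqrt{p_0})^2$ gives
$$\Big|\int F\,dP_t-A\Big|\le2\sqrt{2A}\,H_t+2H_t^2\le\frac A4+10H_t^2 .$$
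For $Z_t=\xi\langle f_t,\phi_1\rangle_\rho$ we have $\mathbb E_t\mathrm e^{\mathrm iZ_{t+1}}=\mathrm e^{\mathrm iZ_t}(1-\int F\,dP_t)$. Hence
$$\mathbb E\cos Z_t-\mathbb E\cos Z_{t+1}\ge A\,\mathbb E\cos Z_t-\frac A4-C\,\mathbb E\|f_t\|_\rho^2 .$$
Average over $t\in I_T+1$. The left side telescopes to at most $4/T\le4R$. The average of $\mathbb E\cos Z_t$ is at least $1-\xi^2R/2\ge1/2$. Thus $A\le CR$.

Now average over $\xi\in[0,R^{-1/2}]$. Using $1-(\sin z)/z\ge\min\{z^2,1\}/7$ and $|\lambda_1\phi_1|\le1$, we obtain
$$\int_{-M/2}^{M/2}\min\{\psi^2,R\}\le CR^2 .$$
On this interval $|\psi|\le M$, and the set where $\psi^2>R$ has measure at most $CR$. Applying the Cauchy–Schwarz inequality on its complement yields
$$\int_{-M/2}^{M/2}|\psi|\le CR.\tag{5}$$

**Step 2: rare jumps persist.** Take $f_\rho=0$ and $q=q_{4b}$. Let $n=\lfloor c_1/R\rfloor$, with $c_1\le1/4$ to be chosen and $R_0\le c_1$. Then $1\le n\le|I_T|/2$. By averaging, there is $t_0$ with
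$$\mathbb E\|f_{t_0}\|_\rho^2+\mathbb E\|f_{t_0+n}\|_\rho^2\le4R .$$
The event $\|f_{t_0}\|_\rho^2\le8R$ has probability at least $1/2$. Condition on a past in this event. The set $G=\{x:|f_{t_0}(x)|\le b\}$ then satisfies $\rho_{\mathcal X}(G^c)\le CR$.

We introduce a weight that vanishes before the residuals can leave the interval in (5). Let $\gamma=C_1R$, with $C_1$ to be chosen and $C_1c_1\le4b$. Set $\Lambda_{t_0}=8b$ and
$$\Lambda_{t+1}=\big(\Lambda_t+\gamma-|\psi(u_t)|\big)_+\,\mathbb I_{\{x_t\in G,\ \Lambda_t>0\}},\qquad t_0\le t<t_0+n .$$
If $\Lambda_t>0$, then $\Lambda_t+\gamma\le12b$ and $\|f_t-f_{t_0}\|_\infty\le\sum_{t_0\le i<t}|\psi(u_i)|\le12b$. So $|u_t|\le17b<M/2$ when $x_t\in G$, and (5) gives
$$\mathbb E_t\big[|\psi(u_t)|\mathbb I_G(x_t)\big]\le CR,\qquad \mathbb E_t\Lambda_{t+1}\ge\Lambda_t+\gamma-CR.\tag{6}$$
The function $(\Lambda_t+\gamma-|\psi|)_+\psi\,\mathbb I_{[-M/2,M/2]}$ is odd and has $L^1$ norm at most $CR$. Since $q$ is even and Lipschitz, its integral against $q(\cdot-s)$ is at most $CR|s|$ in absolute value. Therefore
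$$\big|\mathbb E_t[\Lambda_{t+1}\psi(u_t)(L_Kf_t)(x_t)]\big|\le CR\|f_t\|_\rho^2 .$$
These constants $C$ do not depend on $C_1$ or $c_1$. Expanding $\|f_{t+1}\|_\rho^2$ and choosing $C_1$ large, we get
$$\mathbb E_t\big[\Lambda_{t+1}\|f_{t+1}\|_\rho^2\big]\ge\Lambda_t\|f_t\|_\rho^2+\mathbb E_t\big[\Lambda_{t+1}\psi(u_t)^2\|K_{x_t}\|_\rho^2\big].\tag{7}$$
This also holds trivially when $\Lambda_t=0$.

Consider the event that $x_i\in G$ for all $t_0\le i<t$ and $\sum_{t_0\le i<t}|\psi(u_i)|\le b$. If it fails, then either some $x_i\notin G$, or $\sum_{t_0\le i<t}|\psi(u_i)|\mathbb I_{\{x_i\in G,\Lambda_i>0\}}>b$. By (6) and Markov's inequality, it fails with probability at most $CnR\le1/2$, provided $c_1$ is small.

On this event $\Lambda_t\ge7b$ and $|f_t|\le2b$ on $G$. For $x_t\in G$ and $|u_t|\le b$, the residual density is at least $q(3b)>0$, and $\Lambda_{t+1}\ge6b$ because $|\psi(u_t)|\le|u_t|$. Moreover, $\int_G\|K_x\|_\rho^2d\rho_{\mathcal X}\ge{\rm Tr}(L_K^2)/2$ if $R_0$ is small. Hence the last term of (7) has expectation at least $cV$. Summing over $t$ and removing the conditioning gives
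$$c\,nV\le12b\,\mathbb E\|f_{t_0+n}\|_\rho^2\le48bR .$$
Since $n\ge c_1/(2R)$, the claim follows. ∎

For a concave window, $V$ controls $\psi$ everywhere.

**Lemma 4.1.** *Let $\psi\in\Psi_{\rm cc}$, and let $q$ be a Lipschitz density supported in $[-M,M]$. Then $|\psi(u)|\le C\sqrt V|u|$ for $|u|\ge b$. With constants depending on $q$, we have for all $s$*
$$\int|\psi(u)|q(u-s)\,du\le C\sqrt V(1+|s|),\qquad |h(s)-h(0)|\le C\sqrt V|s|,\qquad h'(s)\le C\sqrt V .$$

*Proof.* Put $\alpha=\psi(b)/b$. Monotonicity gives $V\ge2\alpha^2b^3/3$ and $|\psi(u)|\le\alpha|u|$ for $|u|\ge b$. Together with $a\le\sqrt{2bV}$, this proves the first two assertions. The third follows from the Lipschitz property of $q$ when $|s|\le1$, and from the second assertion when $|s|>1$.

For the last assertion, let $\psi_0(u)=u\min\{\psi(u)/u,\alpha\}$. Then $\psi_0(u)-\alpha u$ is nonincreasing on $\mathbb R$ and $\|\psi-\psi_0\|_{L^1}\le a$. Hence $h'\le\alpha+Ca$. ∎

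**Proposition 4.2.** *Let $\lambda_2>0$. For $\psi\in\Psi_{\rm cc}$, Proposition 4.1 holds with $\mathcal R_T$ in place of $\overline{\mathcal R}_T$.*

*Proof.* Take $f_\rho=0$ and $q=q_M$, and put $m_t=\mathbb E\|f_t\|_\rho^2$. We have $v(s)\ge V/(2M)$ for $|s|\le M/4$, and $V\le2b^3/3$. Lemma 4.1 and Chebyshev's inequality give
$$m_{t+1}\ge(1-C\sqrt V)m_t+\frac V{2M}\Big({\rm Tr}(L_K^2)-\frac{16m_t}{M^2}\Big)\ge(1-C_2\sqrt V)m_t+c_2V.\tag{8}$$

Let $S$ be the $\rho_{\mathcal X}$-average of the orthogonal projections of $L^2_{\rho_{\mathcal X}}$ onto $\mathbb RK_x$. Then ${\rm Tr}(S)\le1$ and $S\succeq L_K^2$, so $\|S\|\le1-\lambda_2^2$. An update changes only the component along $K_{x_t}$. Consequently $\lambda_2^2m_T\le m_{T+1}\le R$.

Now (8) at $t=T$ gives $V\le CR$, so $C_2\sqrt V\le1$ if $R_0$ is small. We may therefore iterate (8), obtaining $R\ge c\min\{\sqrt V,VT\}$. Since $R\ge1/T$, this proves $V\le CR^2$. ∎

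Next we show that small steps cannot learn an eigenfunction whose eigenvalue is small.

**Proposition 4.3.** *Let $\psi\in\Psi$, $(\lambda,\phi)=(\lambda_k,\phi_k)$, $f_\rho=\theta\phi$ and $q=q_{b/4}$. Put $U=\theta^2/\lambda+VT$. For $t\le T$, with $C$ independent of $k$ and $\theta$,*
$$\mathbb E|\langle f_{t+1},\phi\rangle_\rho|\le C\lambda\big(\sqrt{aTU}+\sqrt{VT}+\|\phi\|_\infty U\big).\tag{9}$$
*Moreover, $\mathbb P(\max_{t\le T}\|e_t\|_K>M/2)\le CU$.*

*Proof.* Since $q$ is even and unimodal, $h(s)=\int_0^\infty\psi(u)(q(u-s)-q(u+s))\,du$ satisfies $sh(s)\ge0$.

If $|s|\le3b/4$, then $v(s)\le CV$ and $|h(s)|\le Ca|s|$, so $h(s)^2\le Ca\,sh(s)$.

If $|s|>3b/4$, the residual has the sign of $s$ and modulus at most $4|s|/3$. Hence $v(s)\le\frac43sh(s)$, and the conditional mean of $|\psi|$ is $|h(s)|\le Csh(s)$.

With $D_t=\langle e_t,h(e_t)\rangle_\rho\ge0$, the reproducing property now gives
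$$\mathbb E_t\|e_{t+1}\|_K^2\le\|e_t\|_K^2-\tfrac23D_t+CV .$$
Therefore $\sum_{t\le T}\mathbb ED_t\le CU$. Also, $\|e_t\|_K^2+CV(T+1-t)$ is a nonnegative supermartingale, which proves the probability bound.

Split $\langle f_{t+1},\phi\rangle_\rho=-\lambda\sum_{i\le t}\psi(u_i)\phi(x_i)$ according to whether $|e_i(x_i)|\le3b/4$. In the first part, the $i$th summand has conditional mean at most $\sqrt{CaD_i}$ in modulus and conditional variance at most $CV$. This part gives the first two terms of (9). In the second part, the $i$th summand has conditional absolute mean at most $C\|\phi\|_\infty D_i$, which gives the third term. ∎

We finish with standard facts about least squares. For deterministic $0\le\gamma_t\le\eta\le1$, let $g_1=0$ and $g_{t+1}=g_t-\gamma_t(g_t(x_t)-y_t)K_{x_t}$. Put $\Pi_i^t=\prod_{j=i}^t(I-\gamma_jL_K)$. As in [2],
$$g_{t+1}=(I-\Pi_1^t)f_\rho+\sum_{i\le t}\gamma_i\Pi_{i+1}^t\zeta_i,\tag{10}$$
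where $\zeta_i$ is $(y_i-g_i(x_i))K_{x_i}$ minus its conditional mean. By orthogonality,
$$\mathbb E\|g_{t+1}-f_\rho\|_\rho^2\le\|\Pi_1^tf_\rho\|_\rho^2+\sum_{i\le t}\gamma_i^2\,\mathbb E\big[(g_i(x_i)-y_i)^2\|\Pi_{i+1}^tK_{x_i}\|_\rho^2\big].\tag{11}$$

**Proposition 4.4.** *Fix $w>0$, and let $\psi(u)=\eta u$ with $\eta=wT^{-2r/(2r+1)}$. Uniformly in $\rho\in\mathcal P$ and $t\in I_T$,*
$$\mathcal E_t(\psi,\rho)\le B^2\Big(\frac r{\mathrm e\eta t}\Big)^{2r}+(1+o(1))\frac{\eta M^2{\rm Tr}(L_K)}2 .\tag{12}$$
*Let $W$ be a fixed window satisfying (1), normalized by $W'_+(0)=1$. With the same step size, its iterates satisfy $\|f_{t+1}-g_{t+1}\|_K^2\le C(\eta T)^{2p+2}\sigma^{-4p}$ for $t\le T$.*

*Proof.* We have ${\rm Var}(y\mid x)\le M^2$ and $\|(I-\eta L_K)^nK_x\|_\rho^2\le(1+\eta n)^{-1}$. Summing the geometric series $\sum_n{\rm Tr}(L_K^2(I-\eta L_K)^{2n})$ in (11) gives
$$\mathcal E_t\le B^2\min\Big\{1,\Big(\frac r{\mathrm e\eta t}\Big)^{2r}\Big\}+\frac{\eta M^2{\rm Tr}(L_K)}{2-\eta}+\eta^2\sum_{i\le t}\frac{\mathcal E_{i-1}}{1+\eta(t-i)} .$$
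As $\eta\log T\to0$, we first get $\max_{t\le T}\mathcal E_t\le C$, and then $\mathcal E_t\le C(1+\eta t)^{-2r}+C\eta\log T$. Insert this in the last sum and split at $i=t/2$. For $t\in I_T$ the last term is $o(\eta)$, which proves (12).

For any $\psi\in\Psi$, expanding the square gives
$$\|f_{t+1}\|_K^2\le\|f_t\|_K^2-\psi(u_t)(u_t+2y_t).\tag{13}$$
Under (1) the increment is at most $\eta C_WM^2$, so $|u_t|\le C\sqrt{\eta T}$. Put $d_t=f_t-g_t$ and $\delta_t=(W'(u_t^2/\sigma^2)-1)u_t$. Then $d_{t+1}=d_t-\eta(d_t(x_t)+\delta_t)K_{x_t}$, whence $\|d_{t+1}\|_K^2\le\|d_t\|_K^2+\eta\delta_t^2$. The bound $|\delta_t|\le c_p|u_t|^{2p+1}\sigma^{-2p}$ completes the proof. ∎

For the scales $\sigma\ge T^{\frac{r+p+1}{2p(2r+1)}}$ of [1], the perturbation is $O(T^{-2r/(2r+1)})$. This removes the logarithm from their Theorem 1.

**Lemma 4.2.** *Let $r\ge1/2$ and $\nu\ge2$. If $\eta$ is small enough in terms of $\nu$, then $(\mathbb E|g_t(x)|^\nu)^{1/\nu}\le2(M+B)$ for all $t$ and $x$.*

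*Proof.* Fix a finite horizon. Let $Q$ be $M$ plus the supremum of these moments over $x$ and over times up to that horizon. Put $a_i=\Pi_{i+1}^tK_x$. Then $\|a_i\|_\infty\le1$, and
$$\sum_i\gamma_i\|a_i\|_\rho^2\le\sum_i\big(\|a_i\|_K^2-\|a_{i-1}\|_K^2\big)\le1 .$$
The Burkholder–Rosenthal inequality [13] states that martingale differences $d_i$ satisfy
$$\Big\|\sum d_i\Big\|_\nu\le C_\nu\Big(\Big\|\sum\mathbb E_id_i^2\Big\|_{\nu/2}^{1/2}+\Big(\sum\mathbb E|d_i|^\nu\Big)^{1/\nu}\Big).$$
For $d_i=\gamma_i\langle\zeta_i,a_i\rangle_K$, we have $\|\mathbb E_id_i^2\|_{\nu/2}\le\gamma_i^2Q^2\|a_i\|_\rho^2$ by Minkowski's inequality, and $\mathbb E|d_i|^\nu\le(2\gamma_iQ)^\nu\|a_i\|_\rho^2$. Since $\|f_\rho\|_K\le B$, (10) gives $Q\le M+B+3C_\nu\sqrt\eta\,Q$. ∎

## 5 Analysis of the Worst-Case Risk

Throughout this section, $\mu=T^{-1/(2r+1)}$.

### 5.1 The Barrier in $L^2_{\rho_{\mathcal X}}$

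**Proof of Theorem 1.** For large $T$, Assumption 2 provides an eigenpair $(\lambda,\phi)$ with $\lambda\le\mu$ and $\lambda\asymp\mu$. Put $\theta=c_0\lambda^r$. Then $\theta\|\phi\|_\infty\le Cc_0$, so the distribution of Proposition 4.3 belongs to $\mathcal P$ if $c_0$ is small. Let $R=c\mu^{2r}$, with $c\le1$ so small that $R\le\theta^2/16$.

Suppose that the risk in (a) or (b) is at most $R$. For large $T$, Proposition 4.1 or 4.2 gives $V\le CR^2$, and hence $a\le CR$. Since $\lambda TR\le c$, we have $\lambda U\le C\theta^2$. For $\psi\in\Psi$, (9) yields
$$\mathbb E|\langle f_{t+1},\phi\rangle_\rho|\le C(\sqrt c+c_0)\theta\le\theta/8\qquad(t\le T),$$
on choosing first $c_0$ and then $c$ small. Thus $\|f_{t+1}-f_\rho\|_\rho\ge\theta/2$ with probability at least $3/4$. This gives $\mathcal E_t>R$ for every $t\le T$, a contradiction.

If $r\ge1/2$ and $\psi\in\Psi_{\rm loc}$, apply Proposition 4.3 to $\psi\,\mathbb I_{[-M,M]}\in\Psi$. Now $U\le C\theta^2/\lambda\le Cc_0^2$. For small $c_0$, all residuals lie in $[-M,M]$ with probability at least $3/4$, and on this event the two algorithms agree. Hence $\mathcal E_t(\psi,\rho)\ge\theta^2/8>R$, again a contradiction. ∎

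**Proof of Corollary 1.** The eigenvalues become $\vartheta\lambda_k$, and the source norm is multiplied by $\vartheta^{1/2-r}\le2^r$. Samples at $x_0$ do not move the iterate, so
$$\mathcal E_T(\psi,\rho^\vartheta)=\vartheta\sum_{t=0}^T\binom Tt\vartheta^t(1-\vartheta)^{T-t}\,\mathcal E_t(\psi,\rho).$$
The $t$th binomial weight has integral $1/(T+1)$ over $\vartheta\in[0,1]$. For $t>T/2$, at least half of it comes from $[1/2,1]$. The average of the left side over $\vartheta\in[1/2,1]$ is therefore at least $\frac1{8|I_T|}\sum_{t\in I_T}\mathcal E_t(\psi,\rho)$. Apply Theorem 1(a). ∎

### 5.2 The Exact Constant

**Proof of Theorem 2.** Put $R=\mu^{2r}$. Then $RT=1/\mu$, and $R^2T\to0$ because $r>1/2$. Define
$$\Gamma(w)=\tfrac12wM^2{\rm Tr}(L_K)+B^2\Big(\frac r{\mathrm ew}\Big)^{2r}.$$
The right side of (3) is $(1+o(1))R\min_{w>0}\Gamma(w)$, so (12) gives the upper bound.

For the lower bound, take any sequence of horizons and any $\psi=\psi_T\in\Psi_{\rm cc}$ with $\mathcal R_T(\psi_T)=O(R)$. Proposition 4.2 gives $V=O(R^2)$. The nonincreasing functions $w_T(u)=\psi_T(u)/(Ru)$ are therefore uniformly bounded on $[\delta,\infty)$ for each $\delta>0$. By Helly's selection theorem, a subsequence converges pointwise on $(0,\infty)$ to a nonincreasing function $w$.

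We work along this subsequence. We show that $w$ equals a constant $w_0>0$ on $(0,M)$ and that $\liminf\mathcal R_T/R\ge\Gamma(w_0)$.

**Step 1: $w$ is constant on $(0,M)$.** Otherwise choose continuity points $0<s_1<s_2<M$ with $w(s_1)\ne w(s_2)$. Under the centered law on $\{-s_1,s_2\}$, the function $uw(|u|)$ has nonzero mean. Mollifying this law gives a smooth centered density $q$, compactly supported in $(-M,M)\setminus\{0\}$, for which $|h(0)|\ge cR$ when $T$ is large.

Let $\varsigma(x)\in\{\pm1\}$ be the sign of $\phi_1(x)$, and take $y=-\varsigma(x)\varepsilon$ with $\varepsilon\sim q$. This distribution belongs to $\mathcal P$ and has $f_\rho=0$. Put
$$F(f)=\int_{\mathcal X}\int_0^{\varsigma(x)f(x)}h(s)\,ds\,d\rho_{\mathcal X}(x),\qquad G_t=\varsigma\,h(\varsigma f_t).$$
Then $\mathbb E_tf_{t+1}=f_t-L_KG_t$. As $h'\le CR$ by Lemma 4.1,
$$\mathbb EF(f_{T+1})\le-\sum_{t\le T}\mathbb E\|L_K^{1/2}G_t\|_\rho^2+CR\sum_{t\le T}\mathbb E\psi(u_t)^2.\tag{14}$$

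We bound the second sum first. The residual has a bounded density. Thus the event $|u_t|<4M$ contributes $O(R)$ to $\mathbb E|\psi(u_t)|$ and $O(R^2)$ to $\mathbb E\psi(u_t)^2$. Summing (13) then gives
$$\sum_{t\le T}\mathbb E\big[u_t\psi(u_t)\mathbb I_{\{|u_t|\ge4M\}}\big]\le CRT .$$
Since $\psi(u)^2\le CR\,u\psi(u)$ for $|u|\ge4M$, the last term of (14) is $O(R^3T)=o(R)$.

For the first sum, Lemma 4.1 gives
$$\mathbb E\|f_t\|_\rho\le\mathrm e^{CRt}-1,\qquad \langle G_t,\phi_1\rangle_\rho=h(0)\int|\phi_1|\,d\rho_{\mathcal X}+O(R\|f_t\|_\rho).$$
So $\mathbb E\|L_K^{1/2}G_t\|_\rho^2\ge cR^2$ for $t\le c_3/R$, if $c_3$ is small. Hence $\mathbb EF(f_{T+1})\le-cR$ for large $T$. On the other hand, $|F(f)|\le CR(\|f\|_\rho+\|f\|_\rho^2)$, so the assumed risk bound gives $|\mathbb EF(f_{T+1})|=O(R^{3/2})$. This is a contradiction.

**Step 2: $w_0>0$.** If $w_0=0$, then $\psi_T/R$ tends to zero pointwise on $(-b,b)$ and is bounded in $L^2(-b,b)$. Thus $a=o(R)$.

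Fix $A>0$. Since $\lambda_{k+1}/\lambda_k\to1$, we can choose $\lambda=\lambda_k\sim A\mu$. Apply Proposition 4.3 with $\theta=B\lambda^r$. The distribution belongs to $\mathcal P$ for large $T$, because $\|\theta\phi\|_\infty\le B\lambda^{r-1/2}\to0$. We have $\lambda U=O(R)$, $\lambda aT\to0$ and $\|\phi\|_\infty\sqrt R\to0$, so the right side of (9) is $o(\sqrt R)$. Hence $\liminf\mathcal R_T/R\ge B^2A^{2r}$ for every $A$, a contradiction.

**Step 3: the bias.** Put $\eta=w_0R$ and choose $k=k(T)$ with $\lambda_k\sim r/(\eta T)$. Fix $0<\delta<M/4$. Let $f_\rho=B\lambda_k^r\phi_k$, and let $q$ be a smooth even density supported in $\{M-3\delta\le|u|\le M-2\delta\}$. This distribution belongs to $\mathcal P$ for large $T$.

If $|e_t(x_t)|\le\delta$, then $|u_t|\in[M-4\delta,M-\delta]$. On this interval $w_T\to w_0$ uniformly, by monotonicity. Since $h(s)-\eta s=\int(\psi(u)-\eta u)(q(u-s)-q(u))\,du$, we have, uniformly in $|s|\le\delta$,
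$$|h(s)-\eta s|\le o(R)|s|,\qquad v(s)\le CR^2.\tag{15}$$

Let $\tau=\min\{t:\|e_t\|_K>\delta\}$. For large $T$ and $t<\tau$,
$$\mathbb E_t\|e_{t+1}\|_K^2\le\|e_t\|_K^2-\eta\|e_t\|_\rho^2+CR^2 .$$
As $\|e_1\|_K^2=O(R^2T)$, optional stopping gives
$$\mathbb P(\tau\le T)=O(R^2T)\to0,\qquad\sum_{t\le T}\mathbb E\big[\|e_t\|_\rho^2\mathbb I_{\{t<\tau\}}\big]=O(RT).$$
The coordinate $Y_t=\langle e_t,\phi_k\rangle_\rho$ satisfies
$$Y_{t+1}=(1-\eta\lambda_k)Y_t-\lambda_k\langle h(e_t)-\eta e_t,\phi_k\rangle_\rho-\lambda_kd_t ,$$
where the $d_t$ are martingale differences with $\mathbb E_td_t^2\le CR^2$ for $t<\tau$. Unroll this recursion, with the last two terms stopped at $\tau$. Their total contribution has absolute mean at most $\lambda_k(o(R)T\sqrt R+CR\sqrt T)=o(\sqrt R)$.

It follows that $Y_{T+1}/(B\lambda_k^r)\to-\mathrm e^{-r}$ in probability. By Fatou's lemma,
$$\mathbb EY_{T+1}^2\ge(1-o(1))B^2\Big(\frac r{\mathrm ew_0}\Big)^{2r}R.\tag{16}$$

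**Step 4: the variance.** Keep the distribution of Step 3, and fix $j\in\mathbb N$ and $A>0$. Lemma 4.1 gives $\mathbb E\|e_{t+1}\|_\rho^2\ge(1-CR)\mathbb E\|e_t\|_\rho^2$. Hence $\mathbb E\|e_t\|_\rho^2=O(R)$ uniformly in $T-A/R\le t\le T$. We consider only these $t$.

Put $X_t=\langle e_t,\phi_j\rangle_\rho$ and $\Delta_t=X_{t+1}-X_t=-\lambda_j\psi(u_t)\phi_j(x_t)$. Let $\ell=R^{1/4}$. Define $\Phi(z)=z^2$ for $|z|\le\ell$ and $\Phi(z)=2\ell|z|-\ell^2$ otherwise. Then
$$\Phi(z)\le z^2,\qquad z\Phi'(z)\le2\Phi(z),\qquad|\Phi'(z)|\le2\min\{|z|,\ell\},$$
and convexity gives
$$\Phi(X_{t+1})\ge\Phi(X_t)+\Phi'(X_t)\Delta_t+\Delta_t^2\,\mathbb I_{\{|X_t|\le\ell/2,\ |\Delta_t|\le\ell/2\}}.\tag{17}$$

By (15) and Lemma 4.1, $|h(s)-\eta s|\le o(R)|s|+CRs^2$ for all $s$. Since $\phi_j$ is bounded,
$$\mathbb E[\Phi'(X_t)\Delta_t]\ge-2\eta\lambda_j\mathbb E\Phi(X_t)-(o(R)+CR\ell)\,\mathbb E\|e_t\|_\rho^2=-2\eta\lambda_j\mathbb E\Phi(X_t)-o(R^2).$$
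With probability tending to one, $|X_t|\le\ell/2$ and $|e_t(x_t)|\le\delta$. On that event $|\Delta_t|\le CR\le\ell/2$ and $|\psi(u_t)|\ge(1-o(1))\eta(M-4\delta)$. Thus (17) yields
$$\mathbb E\Phi(X_{t+1})\ge(1-2\eta\lambda_j)\mathbb E\Phi(X_t)+\eta^2\lambda_j^2(M-4\delta)^2-o(R^2).$$
Iterating over the last $\lfloor A/R\rfloor$ steps gives
$$\mathbb EX_{T+1}^2\ge\tfrac12\eta\lambda_j(M-4\delta)^2\big(1-\mathrm e^{-2w_0\lambda_jA}\big)-o(R).$$

Add these bounds for $j\le J$ to (16), noting that $k>J$ for large $T$. Let $T\to\infty$, then $A\to\infty$, $J\to\infty$ and $\delta\to0$. We obtain $\liminf\mathcal R_T/R\ge\Gamma(w_0)$, which proves (3).

Finally, $\|e_{T+1}\|_K^2\ge Y_{T+1}^2/\lambda_k$. By (16), every sequence of horizons has a subsequence along which the $\mathcal H_K$ risk is at least $c\mu^{2r-1}$. This proves (4). ∎

### 5.3 A Loss That Schedules Its Own Step Size

**Proof of Theorem 3.** The loss will have a row of quadratic wells with different curvatures. The iterate starts in the farthest well and moves to the next one whenever an input falls very near $0$. Such a move is almost an exact constant shift, because
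$$2K_x=1+\min\{x,\cdot\},\qquad\|\min\{x,\cdot\}\|_K^2=2x .$$

**Construction.** For a small $\epsilon>0$ depending on $r$, put
$$J=\lceil\log_2T\rceil,\quad n_j=\lceil J^4/j^2\rceil,\quad N=\sum_{j\le J}n_j,\quad m=\frac{4N}T,\quad D=T^\epsilon,\quad\eta=T^{-\frac{4r-1}{4r+1}}.$$
Let the list $\alpha_N,\alpha_{N-1},\dots,\alpha_1$ consist of $n_j$ copies of $\eta2^{-j}$, for $j=1,\dots,J$ in this order. Set $\alpha_0=0$. Define the odd function $\psi$ on $u\ge0$ by
$$\psi(u)=\begin{cases}\alpha_i(u-iD),&|u-iD|<D/2,\quad1\le i\le N,\\2D,&u\ge(2N+\frac12)D,\\0,&\text{otherwise.}\end{cases}$$
It vanishes on $[-M,M]$ for large $T$, so $\psi\in\Psi_{\rm loc}$.

Let $\chi$ equal $1$ on $[0,m]$, equal $0$ on $[m+T^{-7},1]$, and be linear in between. Take $f_1=ND+2ND\chi$, which lies in $\mathcal H_K=H^1[0,1]$.

Call $t$ a *tick* if $x_t\le m$. Let $i_t=(N-\#\{\text{ticks before }t\})_+$ and $\gamma_t=\alpha_{i_t}$. Define $\tilde g_1=0$ and
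$$\tilde g_{t+1}=\begin{cases}\tilde g_t-\gamma_t(\tilde g_t(x_t)-y_t)K_{x_t},&t\text{ is not a tick},\\\tilde g_t-D\min\{x_t,\cdot\}\,\mathbb I_{\{i_t\ge1\}},&t\text{ is a tick}.\end{cases}$$
As long as $|\tilde g_t(x_t)-y_t|<D/2$ and no input falls in $(m,m+T^{-7})$, induction gives
$$f_t=i_tD+2ND\chi+\tilde g_t.\tag{18}$$

**Coupling with least squares.** Define auxiliary samples $z'_t=(x'_t,y'_t)$ using independent randomness. At a tick, draw $z'_t$ from $\rho$. Otherwise, put $z'_t=z_t$ with probability $1-m$, and draw $z'_t$ from $\rho(\cdot\mid x\le m)$ with probability $m$.

Given the set of ticks, the $z'_t$ are independent with law $\rho$, and the steps $\gamma_t$ are deterministic. Let $g_t$ be the least squares iterates with these samples and steps. Call $t$ *exceptional* if it is a tick or if $z'_t$ was redrawn. This has probability at most $2m$, independently for each $t$.

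With probability $1-O(T^{-6})$, all of the following hold up to time $T$.

1. For each $j\le J$, the step $\eta2^{-j}$ is used between $n_j/(2m)$ and $2n_j/m$ times. In particular, $i_t=0$ for $t>T/2$.
2. There are at most $16N$ exceptional times, and no input falls in $(m,m+T^{-7})$.
3. For all $t$, $|g_t(x_t)|\le D/4$ and $|g_t(x'_t)|\le D/4$.

The first two follow from Chernoff bounds, since $n_j\ge J^2$, and a union bound. The third follows from Lemma 4.2 with $\nu\epsilon\ge7$, since $x_t$ and $x'_t$ are independent of $g_t$.

Work on this event. At a nonexceptional time, $\tilde g_t$ and $g_t$ undergo the same nonexpansive map of $\mathcal H_K$. At an exceptional time, their distance grows by at most $D(\sqrt{2m}+\eta)$, provided both residuals have modulus below $D/2$. By induction,
$$\|\tilde g_t-g_t\|_K\le\Delta:=16ND(\sqrt{2m}+\eta),$$
and both residuals are bounded by $D/4+\Delta+M<D/2$. Here $\Delta^2=o(T^{-4r/(4r+1)})$ for small $\epsilon$, because $N\asymp\log^4T$ and $r>1/2$. Thus (18) holds throughout. Since $\|2ND\chi\|_\rho\le\Delta$, we have $\|f_{t+1}-g_{t+1}\|_\rho\le2\Delta$ for $t\in I_T$.

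**The risk.** Condition on a set of ticks satisfying property 1. The $j$th stage then has length comparable to $T/j^2$. Put $S=\eta T=T^{2/(4r+1)}$.

For $t\in I_T$, the first term of (11) is $O(S^{-2r})$. Since $\lambda_k\asymp k^{-2}$, we have ${\rm Tr}(L_K^2\mathrm e^{-2sL_K})\le Cs^{-3/2}$. After stage $j<J$, the remaining steps sum to at least $cS2^{-j}j^{-2}$. By Lemma 4.2, the sum in (11) is therefore at most
$$C\sum_{j<J}\frac{\eta^2T}{4^jj^2}\Big(\frac S{2^jj^2}\Big)^{-3/2}+CT\eta^24^{-J}\le C\frac{S^{1/2}}T .$$
Both $S^{-2r}$ and $S^{1/2}/T$ equal $T^{-4r/(4r+1)}$.

Finally, $|\psi|\le2D$ implies $\|f_{t+1}-f_\rho\|_\infty\le T^2$ for large $T$ and $t\le T$. The event on which one of properties 1–3 fails thus contributes $O(T^{-2})$ to the risk. This proves the theorem. ∎
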